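# Exact Control of Underdamped Systems on a Ring: A Second Law for the Burg Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control problems in stochastic thermodynamics compare protocols that carry one equilibrium state into another in finite time. For an underdamped particle driven by a force that depends only on position and time, it is not evident that such protocols exist.

We decide this question for a particle on a ring, with smooth end potentials, bounded conservative forces and any positive friction. Two distinct Maxwell–Boltzmann states can be joined exactly, in some finite time, if and only if the Burg entropy $\int\ln\rho\,dq$ of the position density is strictly larger in the final state. The non-strict inequality is necessary on tori of every dimension, and for non-conservative bounded forces as well.

On the ring, therefore, no exact transition by bounded conservative forces can be undone by another. A trap can be softened exactly but never stiffened exactly. When the criterion holds and the time and the allowed force are large enough, the Schrödinger bridge and minimum entropy production problems have minimizers. Necessity follows from a balance law at large momentum. Sufficiency follows from a cascade of phase-space echoes.

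## 1 Introduction

Schrödinger's bridge problem [1] and the refined second law of thermodynamics [2] both ask for the cheapest way to turn one probability distribution into another in a given time. For overdamped dynamics on a ring, feasibility is automatic: every smooth path of positive densities is generated by a smooth potential.

Inertia changes the problem. The state is a function of position and momentum, while a mechanical potential depends on position alone. Building on [3], Sanders, Baldovin and Muratore-Ginanneschi [4, 5] derived the extremal equations for transitions between Maxwell–Boltzmann states in confining traps. They analyzed the Gaussian case, expanded the general case around the overdamped limit, and found that expansions and compressions have different costs. Their analysis postulates an open set of potentials meeting the end conditions. Later work with Lucente [6] replaces the final condition by a penalty, expressly to avoid the question of controllability.

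Exact transitions are known when the force may depend on momentum [7], and for special families such as Gaussian states [8]; see the review [9]. For position-dependent controls there are results on accelerated convergence to equilibrium [10] and on approximate steering of the Liouville equation [11]. Odajima et al. [12] recently showed that bounded stiffness imposes a temperature floor, which tends to zero as the bound grows. The obstruction found below concerns states at the bath temperature and does not depend on the size of the bound.

We study periodic configuration spaces, which describe rotors, Josephson phases and periodic lattices. The decisive quantity is
$$\mathcal B(\rho)=\int\ln\rho(q)\,dq,\tag{1}$$
known in spectral estimation as the Burg entropy [13]. Our main results, for smooth positive end densities and any positive friction, are as follows.

**I.** On a torus of any dimension, an exact transition between Maxwell–Boltzmann states by a bounded position-dependent force cannot decrease $\mathcal B$ (Section 3).

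**II.** On the ring, an exact transition between distinct states by a bounded conservative force exists, in some finite time, if and only if $\mathcal B$ strictly increases (Sections 3–6).

**III.** In that case both optimization problems of [4], posed on the ring with a large enough horizon and force bound, have minimizers. Otherwise the target stays at positive distance from the states reachable with any given horizon and force bound (Section 7).

Thus the asymmetry between expansion and compression, which concerns cost in [4] and relaxation speed in [14, 15], becomes on the ring an asymmetry of existence.

The construction behind II borrows several ideas. Its mechanism is the plasma echo of Gould, O'Neil and Malmberg [16]. Linearizing around a nontrivial trajectory to gain control is the principle of Coron's return method [17]. Alternating control and dissipation on shrinking intervals is due to Lebeau and Robbiano [18]. Spending a strict inequality on ever finer corrugations goes back to Nash [19].

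Section 2 states the model and the theorems, and Section 3 proves necessity. Section 4 sets up a Fourier calculus. Section 5 steers the system close to a given equilibrium, and Section 6 removes the remaining error. Section 7 gives applications. Two semigroup lemmas are proved in the appendices.

## 2 Underdamped control model

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and normalize $dq$ on $\mathbb T^d$ to have mass one. With unit mass and temperature, the Langevin–Kramers dynamics is
$$dq_t=p_t\,dt,\qquad dp_t=\big(F_t(q_t)-\gamma p_t\big)\,dt+\sqrt{2\gamma}\,dw_t,\qquad\gamma>0.\tag{2}$$
This is the model of [4] without momentum coupling, placed on a torus.

A *protocol* is a bounded measurable force $F:[0,T]\times\mathbb T^d\to\mathbb R^d$. It is *mechanical* if $F_t=-\nabla U_t$ with $U_t$ periodic. By Girsanov's theorem, (2) has a unique weak solution. Its density solves the Fokker–Planck equation
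$$f_t=Q_tf_0-\int_0^tQ_{t-s}\nabla_p\cdot(F_sf_s)\,ds,\tag{3}$$
where $Q_t$ is the force-free Gaussian propagator. The operator $Q_t\nabla_p$ has norm $O(t^{-1/2})$ on $L^1$, so (3) has only one solution bounded in $L^1$.

Let $M(p)$ be the standard Gaussian density. Throughout, $\rho_\iota=e^{-U_\iota}$ and $\rho_{\mathfrak f}=e^{-U_{\mathfrak f}}$ are smooth positive probability densities. A protocol *connects* them if
$$f_0=\rho_\iota M,\qquad f_T=\rho_{\mathfrak f}M.\tag{4}$$

### 2.1 Thermodynamic cost functionals

The two costs of [4] are the Kullback–Leibler divergence from the dynamics in a smooth reference potential $U_\star$, and the mean entropy production:
$$\mathrm{KL}=\frac1{4\gamma}\,\mathrm E\int_0^T|F_t+\nabla U_\star|^2(q_t)\,dt,\qquad \mathrm{EP}=\Delta S+\gamma\int_0^T(\mathrm E|p_t|^2-d)\,dt.\tag{5}$$
Here $\Delta S$ is the change of Gibbs–Shannon entropy, fixed by (4). Both costs are finite for every connecting protocol.

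### 2.2 Results

**Theorem 1.** *Let $d=1$, $\gamma>0$ and $\rho_\iota\ne\rho_{\mathfrak f}$. The following are equivalent.*

1. *Some mechanical protocol connects $\rho_\iota$ to $\rho_{\mathfrak f}$ in some finite time.*
2. *$\mathcal B(\rho_{\mathfrak f})>\mathcal B(\rho_\iota)$.*
3. *For every sufficiently large $T$ there is a connecting mechanical protocol with $\sup_t\|U_t\|_{C^2}<\infty$.*

**Theorem 2.** *Let $d\ge1$ and $\gamma>0$. If a protocol, mechanical or not, connects $\rho_\iota$ to $\rho_{\mathfrak f}$, then $\mathcal B(\rho_{\mathfrak f})\ge\mathcal B(\rho_\iota)$. If $d=1$ and equality holds, then*
$$f_t(q,p)=\rho_\iota(q-y_t)\,M(p-\dot y_t),\qquad\text{where}\quad \ddot y_t+\gamma\dot y_t=\int F_t\,dq,\quad y_0=\dot y_0=0.$$

A mechanical protocol has $y\equiv0$, so Theorem 2 gives the implication $1\Rightarrow2$ of Theorem 1. The implication $3\Rightarrow1$ is trivial, and Sections 4–6 prove $2\Rightarrow3$. The protocols constructed there are open-loop and have jumps in time.

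### 2.3 Force-free evolution

Without a force, $f/M$ evolves under $L=-p\cdot\nabla_q+\gamma(\Delta_p-p\cdot\nabla_p)$. Write $E_t=e^{tL}$, and $e_\zeta=e^{i(\xi\cdot q+\eta\cdot p)}$ for $\zeta=(\xi,\eta)\in\mathbb Z^d\times\mathbb R^d$. Then
$$E_te_\zeta=e^{-\gamma\int_0^t|\eta_s|^2ds}\,e_{(\xi,\eta_t)},\qquad\eta_t=e^{-\gamma t}\eta-b_t\xi,\qquad b_t=\frac{1-e^{-\gamma t}}\gamma.\tag{6}$$

## 3 Monotonicity of the Burg entropy

We prove Theorem 2 by averaging $\ln(f/M)$ against a very broad Gaussian in momentum. Constants in this section may depend on $d$, $\gamma$, $T$, $\|F\|_\infty$ and the end states.

Define $y_t$ as in Theorem 2, in any dimension, and pass to the variables $(q-y_t,p-\dot y_t)$. The force then has zero spatial mean, and the final state is $\rho_{\mathfrak f}(q+y_T)M(p+\dot y_T)$. Put
$$\Delta=\mathcal B(\rho_{\mathfrak f})-\mathcal B(\rho_\iota)-\tfrac12|\dot y_T|^2.$$
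It suffices to show that $\Delta\ge0$, and that for $d=1$ the equality $\Delta=0$ forces $f_t\equiv f_0$ in the new variables.

### 3.1 A balance law

First let $F$ be smooth with zero mean, and impose only the initial condition. Put $\chi=\ln(f/M)$. The Feynman–Kac formula gives $f_t(q,p)=e^{\gamma dt}\,\mathrm Ef_0(\tilde q_t,\tilde p_t)$, where the process starts at $(q,p)$ and obeys
$$d\tilde q_s=-\tilde p_s\,ds,\qquad d\tilde p_s=(\gamma\tilde p_s-F_{t-s}(\tilde q_s))\,ds+\sqrt{2\gamma}\,dw_s.$$
The momentum $\tilde p_t$ differs by a bounded amount from its force-free value $p^\circ$. Weighted by $e^{\gamma dt}M(p^\circ)/M(p)$, the law of $p^\circ$ is Gaussian with mean $e^{-\gamma t}p$ and variance $1-e^{-2\gamma t}$. Hence
$$|\chi_t(q,p)|\le C(1+|p|),\tag{7}$$
with $C$ independent of the derivatives of $F$. Differentiating under the expectation shows that the derivatives of $\chi$ grow at most exponentially in $|p|$. This justifies the Gaussian integrations below.

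The Fokker–Planck equation reads
$$\partial_t\chi=L\chi+F\cdot p+\mathcal N,\qquad\mathcal N=\gamma|\nabla_p\chi|^2-F\cdot\nabla_p\chi.\tag{8}$$
For $R\ge1$, let $w^R_t(p)$ be the centered Gaussian density of variance $r_t=1+Re^{2\gamma t}$. By (6),
$$\iint w^R_t\,E_{t-s}\phi\,dq\,dp=\iint w^R_s\,\phi\,dq\,dp.\tag{9}$$
Define
$$D_R=\int_0^T\!\!\iint w_t^R|\nabla_p\chi|^2,\qquad \Delta_R=\iint w_T^R\chi_T-\mathcal B(\rho_\iota),\qquad A_t(q)=\int w_t^R\,\nabla_p\chi\,dp=\frac1{r_t}\int p\,w_t^R\chi\,dp.$$
The term $F\cdot p$ is odd in $p$, so (8) and (9) give
$$\gamma D_R=\Delta_R+\int_0^T\!\!\int F\cdot A\,dq\,dt.\tag{10}$$
In particular $\gamma D_R\le\Delta_R+CD_R^{1/2}$.

### 3.2 The force term

By Duhamel's formula, $\chi=\chi^{\rm lin}+\chi^{\rm nl}$, where $\chi_t^{\rm nl}=\int_0^tE_{t-s}\mathcal N_s\,ds$. Split $A$ accordingly. The operator $E_t$ preserves positivity, and $|p|\,w_t^R/r_t\le CR^{-1/2}w_t^{2R}$. Therefore (9) yields
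$$\|A_t^{\rm nl}\|_{L^1}\le CR^{-1/2}\big(D_{2R}+D_{2R}^{1/2}\big).\tag{11}$$

The linear part is explicit. Set $\vartheta_{t,u}=|\xi|^2\big(\gamma\int_0^ub_s^2\,ds+\frac12r_tb_u^2\big)$. From (6) and $p\,e_\zeta=-i\nabla_\eta e_\zeta$ we obtain
$$\begin{aligned}\hat A_t^{\rm lin}(\xi)&=-i\xi\,b_te^{-\vartheta_{t,t}}\hat\chi_0(\xi)+\int_0^tK_{t,u}\,\hat F_{t-u}(\xi)\,du,\\ K_{t,u}&=\Big[e^{-\gamma u}\,\mathrm{Id}-\big(\gamma b_u^3+r_tb_u^2e^{-\gamma u}\big)\,\xi\otimes\xi\Big]e^{-\vartheta_{t,u}}.\end{aligned}\tag{12}$$
Only $\xi\ne0$ contributes, because $F$ has zero mean. Let $\ell_R=R^{1/2}\|A^{\rm lin}\|_{L^2(dt\,dq)}$. Formula (12) defines $\ell_R$ for every zero-mean $F\in L^2$.

After multiplication by $R^{1/2}$, the first term in (12) is at most $Ce^{-cRt^2}|\hat\chi_0(\xi)|$, so it tends to zero in $L^2$. The kernel satisfies $|K_{t,u}|\le Ce^{-cR|\xi|^2u^2}$. By Young's inequality, $R^{1/2}$ times the second term is an operator on $L^2$ bounded uniformly in $R$. Thus $\ell_R$ is bounded in $R$ and continuous in $F$.

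If $d=1$, then $K_{t,u}=\partial_u(b_ue^{-\vartheta_{t,u}})$. For a trigonometric polynomial $F$ with coefficients in $C_c^1(0,T)$, integration by parts makes the second term $O(1/R)$. By density, $\ell_R\to0$ for every zero-mean $F\in L^2$ when $d=1$.

### 3.3 Passage to the limit

Return to the given connecting protocol. Mollify it to smooth, uniformly bounded, zero-mean forces $F^j\to F$ almost everywhere. Girsanov's theorem and Pinsker's inequality give $f^j_t\to f_t$ in $L^1$ for every $t$. By (7) and dominated convergence, $\Delta^j_R\to\Delta$ for every $R$.

Put $\bar D_R=\limsup_jD_R^j$. The inequality after (10) shows that $\bar D_R$ is bounded in $R$. Equations (10)–(12) then give
$$0\le\gamma\bar D_R\le\Delta+CR^{-1/2}\big(\ell_R+\bar D_{2R}^{1/2}\big).\tag{13}$$
Letting $R\to\infty$ proves $\Delta\ge0$.

Suppose that $d=1$ and $\Delta=0$. One application of (13) gives $\bar D_R\to0$, and a second gives $R^{1/2}\bar D_R\to0$. Since $R^{1/2}w_t^R\ge c>0$ on $|p|\le R^{1/2}$, it follows that $\partial_p\chi^j\to0$ in $L^2_{\rm loc}$. Hence $f_t=\rho_tM$ for almost every $t$. Such a state carries no particle current, so $\rho_t$ is constant in time. This proves Theorem 2. ∎

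## 4 Fourier representation of the controlled dynamics

From now on $d=1$. We need a norm that controls relative errors uniformly in momentum. Let $\mathcal A$ be the Banach algebra of functions $u=\int e_\zeta\,\hat u(d\zeta)$ whose *spectrum* $\hat u$ is a finite complex measure on $\mathbb Z\times\mathbb R$. Put
$$\|u\|=\int|\hat u|(d\zeta)\ge\sup|u|,\qquad\|u\|_m=\int(1+|\zeta|)^m|\hat u|(d\zeta).$$
The symbols $O$ and $o$ for functions refer to $\|\cdot\|$. Time integrals are taken pointwise in $(q,p)$, and their norms are at most the integrals of the norms.

Write $f_t=Me^{-U_t}\Lambda_t$. Then
$$\partial_t\Lambda=L\Lambda+U_t'\,\partial_p\Lambda+(\partial_tU_t)\Lambda,\tag{14}$$
and a jump of the potential by $u(q)$ multiplies $\Lambda$ by $e^u$. By (6), $\|\partial_pE_t\|\le Ct^{-1/2}$. Thus any equation $\partial_t\Theta=L\Theta+B_1\partial_p\Theta+B_0\Theta$ with coefficients bounded in $\mathcal A$ is solved by Duhamel iteration, and on bounded time intervals
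$$\|\Theta_t\|+t^{1/2}\|\partial_p\Theta_t\|\le C\|\Theta_0\|.\tag{15}$$
Uniqueness for (3) identifies the densities constructed in this way with the law of (2).

For a fixed potential $U$, let $P_t=P_t^U$ be the semigroup of $L+U'\partial_p$. It is the Markov semigroup of (2) with the momentum reversed. It fixes constants and has invariant measure $\mu\propto Me^{-U}$.

**Lemma 3.** *Let $0<t\le1$. The constants below depend on $\gamma$ and on a bound for $\|U\|_2$.*

*(a) $\|P_tu\|+t^{1/2}\|\partial_pP_tu\|+t^{3/2}\|P_tu\|_1\le C\|u\|$, and $\|P_tu\|_1\le C\|u\|_1$.*

*(b) Insert into the norm a weight depending on $\xi$ alone. A bound for multiplication by $U'$ in the weighted norm gives a bound for $P_t$ in that norm.*

*(c) Let $\Gamma\subset\{|\xi|\ge k/2\}$, and let $\|\cdot\|_{\Gamma,J}$ have weight $(1+\operatorname{dist}(\xi,\Gamma))^J$, with $J\in\mathbb N$. Suppose $U=U_a+U_b$, where $U_a$ is smooth and $\Gamma$ is invariant under translation by the wave numbers of $U_b$. Then $P_t$ and multiplication by $U'$ are bounded in this norm, and*
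$$\|P_tz\|\le C_J\,(kt^{3/2})^{-J}\,\|z\|_{\Gamma,J}.$$
*These bounds also depend on $U_a$ and $J$, but not on $k$ or $\Gamma$.*

**Lemma 4.** *For smooth $U$ there are $C,c>0$ such that $\|\partial_qP_tu\|+\|\partial_pP_tu\|\le Ce^{-ct}\|u\|$ for $t\ge1$.*

The proofs are in Appendices A and B. By Duhamel's formula, Lemma 3(a) also gives, for $t\le1$,
$$\|P_t-E_t\|\le Ct^{1/2},\qquad\|P_t^{U+u}-P_t^U\|\le C\|u'\|.\tag{16}$$

A *signal* is a real trigonometric polynomial $V_t(q)$ whose coefficients are right-continuous functions of bounded variation, vanishing for $t<0$. Its linear response is $\psi_t=\int_{[0,t]}E_{t-s}\,dV_s$, so that $\psi_t-V_t=\int_0^tL\psi_s\,ds$. In the potential $U+V_t$, the substitution $\Lambda=e^\psi\Theta$ removes the jumps from (14):
$$\partial_t\Theta=(L+U'\partial_p)\Theta+G_t\Theta+(V'\psi_p+\gamma\psi_p^2)\Theta,\qquad G_t=(V'+2\gamma\psi_p)\partial_p+U'\psi_p.\tag{17}$$
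Here $\psi_p=\partial_p\psi$, and $\Theta_0$ is the value of $\Lambda$ just before the signal.

## 5 Approximate steering

**Proposition 5.** *Let $\rho=e^{-U}$ be a smooth positive probability density with $\mathcal B(\rho)>\mathcal B(\rho_\iota)$. Starting from $\rho_\iota M$, mechanical protocols with potentials bounded in $C^2$ can make $\|f_T/(\rho M)-1\|$ arbitrarily small. The time and the $C^2$ bound depend on the accuracy.*

Fix $0<\epsilon<1/3$. Slow driving will leave the density nowhere much above the target. Waiting then moves the deficit to large momenta, where a short signal can fill it.

### 5.1 Slow driving

There is a smooth path of smooth probability densities $e^{-U_r}$, $0\le r\le1$, from $\rho_\iota$ to $\rho$, along which $\mathcal B$ is nondecreasing. If $\rho=1$, take the segment between the densities: $\mathcal B$ is concave on it and maximal at the endpoint.

Otherwise, join $U_\iota$ to $U$ by a smooth path of nonconstant functions $W_r$. With a bar denoting the $q$-average, the density proportional to $e^{-\beta W_r}$ has Burg entropy $-\ln\int e^{-\beta(W_r-\bar W_r)}dq$. For $\beta>0$ this has negative derivative and ranges over $(-\infty,0)$. Choose $\beta=\beta_r$ so that it is affine in $r$.

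The function $\phi_r=\partial_rU_r$ satisfies $\int\phi_re^{-U_r}dq=0$ and $\bar\phi_r\le0$. We claim that, for each $r$,
$$\limsup_{S\to\infty}\ \sup_{q,p}\ \frac1S\int_0^SP_s^{U_r}\phi_r\,ds\le0.\tag{18}$$

Drop the index $r$ and put $\tilde\phi=\int_0^1P_s\phi\,ds$. For $s\le1$, the position of the process started at $(q,p)$ is $q-pb_s+x_s$. The Lipschitz constant of $x$ has expectation bounded uniformly in $(q,p)$. Integration by parts in $s$, in each nonzero Fourier mode of $\phi$, shows that $\tilde\phi\to\bar\phi$ uniformly as $|p|\to\infty$.

Take any $S_j\to\infty$ and any starting points, and let $\nu_j$ be the mean occupation measures up to time $S_j$. The semigroup preserves continuous functions vanishing at infinity, so every vague limit of $\nu_j$ is invariant. By uniqueness of the invariant measure (Appendix B), it equals $c\mu$ with $0\le c\le1$. Along the corresponding subsequence,
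$$\nu_j(\phi)=\nu_j(\tilde\phi)+O(1/S_j)\longrightarrow\bar\phi+c\,\mu(\tilde\phi-\bar\phi)=(1-c)\bar\phi\le0.$$
This proves (18).

By continuity in $r$ and compactness, we can choose lengths $S(r)$ from a finite set so that $\int_0^{S(r)}P_s^{U_r}\phi_r\,ds\le\epsilon S(r)/2$ everywhere. Apply the potential $U_{t/T_1}$ for $0\le t\le T_1$. Over a block of length $S=S(r)$ starting at time $rT_1$, the propagator of (14) maps $1$ to
$$1+\frac1{T_1}\int_0^SP_s^{U_r}\phi_r\,ds+O(T_1^{-2}).$$
The propagator preserves positivity, so the upper bounds multiply over successive blocks. This gives $\Lambda_{T_1}\le e^{\epsilon/2}+O(1/T_1)$. For large $T_1$ we conclude that
$$e^{-\sup_{r,q}|\phi_r|}\le\Lambda_{T_1}\le1+\epsilon,\tag{19}$$
where the lower bound is the maximum principle.

### 5.2 Relaxation

Hold the potential $U$ for a further time $t$, and put $\lambda=e^{-\gamma t}$. By Lemma 4, the modes of $\Lambda$ with $\xi\ne0$ tend to zero in $\mathcal A$. The zero mode evolves under $E_t$ with the source $\overline{U'\partial_p\Lambda}$, whose norm is integrable in time. Moreover,
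$$E_{t-s}e^{i\eta p}=e^{-\eta^2(1-e^{-2\gamma(t-s)})/2}\,e^{i\eta e^{\gamma s}\lambda p}.$$
Duhamel's formula and dominated convergence therefore give a function $\Phi\in\mathcal A$ of one real variable with
$$\Lambda_{T_1+t}=\Phi(\lambda p)+o(1)\qquad(t\to\infty).\tag{20}$$
It inherits the bounds (19), and conservation of probability gives $\Phi(0)=1$.

The spectrum of $\Phi$ is absolutely continuous apart from an atom at zero. To see this, expand (14) in its Duhamel series from $\Lambda_0=1$. Interactions with wave numbers $\kappa_i$ at times $s_i$ produce, at time $t$, the frequency $\eta=-\sum_i\kappa_ib_{t-s_i}$. If some $\kappa_i\ne0$, integration over $s_i$ gives an absolutely continuous measure. If all vanish, the term is constant. This property survives limits in $\mathcal A$.

### 5.3 Reheating the fast particles

Let $I_0(x)=\int e^{x\cos q}dq$. We first find a real function $\beta\in\mathcal A$ of one variable, with spectrum in some interval $[-N,N]$, such that
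$$\beta(0)=0,\qquad\|\Phi\,I_0(\beta)-1\|\le C\epsilon,\tag{21}$$
where $C$ is an absolute constant.

By Wiener's lemma, $1/\Phi$ is, like $\Phi$, a constant plus the Fourier transform of an integrable function. Approximate it by a real function $Y\in\mathbb R+C_c^\infty$ with $Y(0)=1$ and $\|Y\Phi-1\|<\epsilon$. The norm is invariant under dilations, so cutting off $Y-1$ on a shrinking neighborhood of zero changes it arbitrarily little. We may thus assume $Y=1$ near zero.

Let $\theta$ be a dilate of a fixed smooth bump, with $0\le\theta\le1$, $\theta(0)=1$, and $Y=1$ near its support. Put $\Psi=Y\,(1+3\epsilon(1-\theta)^2)$. Near the support of $\theta$ we have $\sqrt{\Psi-1}=\sqrt{3\epsilon}\,(1-\theta)$. Off that support, (19) gives
$$\Psi\ge\frac{(1-\epsilon)(1+3\epsilon)}{1+\epsilon}>1.$$
Hence $\sqrt{\Psi-1}$ is smooth. The map $x\mapsto\operatorname{sgn}(x)\sqrt{I_0(x)-1}$ is a diffeomorphism of $\mathbb R$, so $I_0(\beta)=\Psi$ has a solution $\beta\in\mathbb R+C_c^\infty$ with $\beta(0)=0$. Truncating its spectrum and subtracting a small constant gives (21).

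Fix a positive integer $k$. For small $\lambda$, define $\delta$ and $s(y)\in[0,\delta]$ by $kb_\delta=2\lambda N$ and $kb_{\delta-s(y)}=\lambda(N-y)$, for $|y|\le N$. Apply to the state (20) the signal
$$V_t=\operatorname{Re}\big[e^{ikq}\,\hat\beta(\{y:s(y)\le t\})\big],\qquad0\le t\le\delta.$$
It ends at $V_\delta=0$, because $\beta(0)=0$. As $\lambda\to0$ we have $\delta\to0$, and (6) gives $\psi_\delta=\beta(\lambda p)\cos(kq-\lambda Np)+o(1)$.

The coefficients of (17) remain bounded in $\mathcal A$. By (15) and the continuity of dilations on $L^1$, we get $\Theta_\delta=E_\delta\Theta_0+o(1)=\Phi(\lambda p)+o(1)$. Thus
$$\Lambda_\delta=\Phi(\lambda p)\,e^{\beta(\lambda p)\cos(kq-\lambda Np)}+o(1).$$
The $q$-average of the main term is $(\Phi I_0(\beta))(\lambda p)$, which is within $C\epsilon$ of $1$. Its other modes lie in $|\xi|\ge k$ and have total norm at most $\|\Phi\|e^{\|\beta\|}$.

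Finally, hold $U$ for unit time. By Lemma 3(c) with $U_b=0$, those other modes become $O(1/k)$, uniformly in $\lambda$. Choose $k$ large and then $\lambda$ small. We obtain $\|\Lambda-1\|\le C\epsilon$, with $C$ depending only on $U$ and $\gamma$. This proves Proposition 5. ∎

## 6 Multiscale echo cascade

We aim first at a slightly corrugated version of the target. Put $k_j=3^j$ and
$$U^{(j)}=U_{\mathfrak f}-\sum_{i\ge j}\ln\big(1+k_i^{-5}\cos k_iq\big).\tag{22}$$
Then $\|U^{(j)}-U_{\mathfrak f}\|_4\le C/k_j$. We remove the corrugations one at a time, using each removal to reduce the error. In this section $j$ is large, and constants do not depend on it.

Let $\Pi u=\int uM\,dp$, so that $\Pi e_\zeta=e^{-\eta^2/2}e^{i\xi q}$.

### 6.1 A single echo

Switching from $U^{(j)}$ to $U^{(j+1)}$ multiplies $\Lambda$ by $1+a\cos kq$, where $k=k_j$ and $a=k^{-5}$. A weak signal with wave numbers near $k$ beats against this modulation. The beat can produce any small low-frequency correction annihilated by $\Pi$.

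Let $\Gamma=\{\xi:\operatorname{dist}(\xi,3k\mathbb Z)\ge k/2\}$. The remaining corrugations have wave numbers in $3k\mathbb Z$, so Lemma 3(c) applies to $U=U^{(j+1)}$ with $U_a=U_{\mathfrak f}$.

**Lemma 6.** *Let $1\le N\le k^{1/4}$ and $\delta=2N/k$. Let $g,h\in\mathcal A$ be real, with $\|g\|,\|h\|\le\alpha\le k^{-6}$, and let $\hat g$ be supported in $|\zeta|\le N$. There is a signal with $V_\delta=0$ and $\|V_s\|_2\le Ck^7\alpha$ such that the potential $U^{(j+1)}+V_s$ carries $\Lambda_0=(1+a\cos kq)(1+h)$ to*
$$\Lambda_\delta=1+P_\delta(h+g-\Pi g)+z+r,$$
*where $\|z\|_{\Gamma,J}\le C_J$ for every $J$, and $\|r\|\le C\,(N^3k^{-1/2}+k^{12}\alpha)\,\alpha$.*

*Proof.* For $\zeta=(\xi,\eta)$ with $|\zeta|\le N$ and $\eta>0$, put $\kappa=k+\xi$ and $y_s=\kappa e^{\gamma s}b_s$. Define
$$v_\eta(y)=-e^{(y^2-\eta^2)/2}\,\mathbf 1_{[0,\eta)}(y),\qquad V_s^\zeta=v_\eta(y_s)\,e^{i\kappa q},\qquad V_s=\frac4a\operatorname{Re}\int_{\eta>0}V_s^\zeta\,\hat g(d\zeta).$$
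Since $y_\delta\ge\kappa\delta\ge N$, we have $V_\delta=0$. The measure
$$dv_\eta=\boldsymbol\delta_\eta-e^{-\eta^2/2}\,\boldsymbol\delta_0+y\,v_\eta(y)\,dy\tag{23}$$
has total variation $2$; here $\boldsymbol\delta$ denotes a Dirac mass. With $\nu=\alpha/a$, it follows that on $[0,\delta]$
$$\|V\|_m\le C_mk^m\nu,\qquad\|\psi\|\le C\nu,\qquad\|\psi_p\|\le CN\nu.$$

*Expansion in the signal.* Since $k\nu\le1$, (15) and (17) give $\Lambda_\delta=P_\delta\Lambda_0+S\Lambda_0+O(k^2\nu^2)$, where
$$Su=\psi_\delta\,P_\delta u+\int_0^\delta P_{\delta-s}G_sP_su\,ds,\qquad\|S\|\le Ck\nu.$$
Inserting $\Lambda_0$ yields
$$\Lambda_\delta=1+P_\delta h+\big(aP_\delta\cos kq+S1\big)+aS\cos kq+O(a\alpha+k^{12}\alpha^2).\tag{24}$$
Here $S1=\psi_\delta+\int_0^\delta P_{\delta-s}(U'\psi_p)\,ds$. The wave numbers of $\psi$ and of $\cos kq$ lie in $\Gamma$. By Lemma 3(c), the bracket in (24) is bounded in $\|\cdot\|_{\Gamma,J}$, and we put it into $z$.

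*Reduction to transport.* Let $\mathsf T_te_\zeta=e_{(\xi,\eta_t)}$ be the evolution (6) without damping. It is an isometry and respects products. For $s\le\delta$, the transported spectra of $g$, $\Pi g$, $\cos kq$, the signal and their products stay in $|\eta|\le CN$. On these functions, (6) and (16) show that replacing $P_s$ or $E_s$ by $\mathsf T_s$ makes a relative error at most $C\omega$, where $\omega=\delta^{1/2}+N^2\delta$. Duhamel's formula and Lemma 3(a) also give
$$\|\partial_p\mathsf T_s\cos kq\|\le CN,\qquad\|\partial_p(P_s-\mathsf T_s)\cos kq\|\le CN\omega.$$
We have $\int_0^\delta\|V_s'\|\,ds\le CN\nu$, and the terms of $G_s$ containing $\psi_p$ contribute $O(N^2\delta\nu)$. Since $N^2\omega\le CN^3k^{-1/2}$,
$$S\cos kq=S_0\cos kq+O(N^3k^{-1/2}\nu),$$
where
$$S_0u=\Big(\int_{[0,\delta]}\mathsf T_{\delta-s}\,dV_s\Big)\mathsf T_\delta u+\int_0^\delta\mathsf T_{\delta-s}\big(V_s'\,\partial_p\mathsf T_su\big)\,ds.$$

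*The beat.* The operator $S_0$ is linear in $V$; write $S_0^\zeta$ for its value at $V^\zeta$. We have $e^{i\kappa q}=\mathsf T_se_{(\kappa,y_s)}$ and $\partial_p\mathsf T_se^{-ikq}=ikb_s\mathsf T_se^{-ikq}$. Changing variables from $s$ to $y=y_s$ gives
$$S_0^\zeta e^{-ikq}=\mathsf T_\delta\int e_{(\xi,y)}\Big[dv_\eta(y)-\frac k\kappa\,e^{-2\gamma s}\,y\,v_\eta(y)\,dy\Big].$$
Now $(k/\kappa)e^{-2\gamma s}=1+O(N/k)$ and $\int y|v_\eta|\,dy\le1$. By (23), only the two Dirac masses survive at leading order:
$$S_0^\zeta e^{-ikq}=\mathsf T_\delta(e_\zeta-\Pi e_\zeta)+O(N/k).$$
Integrate against $\hat g$ over $\eta>0$ and add the complex conjugate. Modes with $\eta=0$ are annihilated by $1-\Pi$, so this part of $aS_0\cos kq$ equals
$$\mathsf T_\delta(g-\Pi g)+O(N\alpha/k)=P_\delta(g-\Pi g)+O(N^3k^{-1/2}\alpha).$$
The other part comes from $S_0^\zeta e^{ikq}$ and its conjugate. It has norm $O(N^2\alpha)$ and wave numbers within $N$ of $\pm2k$. These lie in $\Gamma$, so we put this part into $z$ as well. ∎

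### 6.2 One stage of the cascade

Say that the state is *of level $j$* if $f$ is proportional to $Me^{-U^{(j)}}(1+h)$ with $\|h\|_1\le k_j^{-14}$.

**Lemma 7.** *For all large $j$, a state of level $j$ can be carried to a state of level $j+1$ in time at most $3k_j^{-1/50}$. The potentials used are bounded in $C^2$ uniformly in $j$.*

*Proof.* Set
$$k=k_j,\qquad\epsilon=k^{-14},\qquad\tau=k^{-1/50},\qquad\sigma=\tau^2,\qquad N=\tau^{-6}.$$

*Step 1: correct the position marginal.* In this step $U=U^{(j)}$. For a function $u(q)$, the moments $m_n=\Pi\partial_p^nP_tu$ obey the Hermite hierarchy also used in [4]:
$$\dot m_n=(U'-\partial_q)m_{n+1}-n\,\partial_qm_{n-1}-n\gamma\,m_n.$$
Initially $m_0=u$ and the other moments vanish, so $\dot m_0(0)=0$ and $\ddot m_0(0)=u''-U'u'$. The operators $\Pi\partial_p^n$ are bounded on $\mathcal A$. Lemma 3(b), with weight $(1+|\xi|)^3$, gives $\|m_n(t)\|_3\le C_n\|u\|_3$. The third derivative of $m_0$ is therefore $O(\|u\|_3)$, and
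$$\Pi P_\sigma u-u=\tfrac12\sigma^2(u''-U'u')+O(\sigma^3\|u\|_3).\tag{25}$$

Let $\phi=\Pi P_\sigma h$, and let $c=O(\epsilon)$ be its mean with respect to $\mu$. Two integrations give a periodic zero-mean solution of
$$\tfrac12\sigma^2(e^{-U}u')'=e^{-U}(c-\phi),\qquad\|u\|_3\le C\sigma^{-2}\|\phi\|_1\le C\tau^{-4}\epsilon.$$
Apply $U+u$ for time $\sigma$, then return to $U$. By (16), the new relative density is
$$e^{-u}P_\sigma^{U+u}\big(e^u(1+h)\big)=1+\tilde h+r_1,\qquad\tilde h=P_\sigma(h+u)-u,$$
with $\|r_1\|\le C\tau^{-8}\epsilon^2\le\tau^2\epsilon$. Lemma 3(a) and (25) give
$$\|\tilde h\|_1\le C\tau^{-4}\epsilon,\qquad\|\Pi\tilde h-c\|\le C\tau^2\epsilon.$$

*Step 2: correct the momentum dependence.* Let $g$ be the part of $-\tilde h$ with spectrum in $|\zeta|\le N$. Then $\|\tilde h+g\|\le\|\tilde h\|_1/N\le C\tau^2\epsilon$, and so
$$\tilde h+g-\Pi g=\Pi\tilde h+(1-\Pi)(\tilde h+g)=c+O(\tau^2\epsilon).$$
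Switch to $U^{(j+1)}$ and apply Lemma 6 to $\tilde h+r_1$ and $g$, with $\alpha=C\tau^{-4}\epsilon$. Since $N^3k^{-1/2}=\tau^7$ and $k^{12}\alpha=C\tau^{96}$, its remainder is $O(\tau^3\epsilon)$. The relative density becomes $1+c+z+O(\tau^2\epsilon)$.

*Step 3: wait.* Hold $U^{(j+1)}$ for time $\tau$. By Lemma 3(a), the last error has $\|\cdot\|_1$-norm at most $C\tau^{1/2}\epsilon$. By Lemma 3(a) and (c) with $J=16$,
$$\|P_\tau z\|_1\le C\tau^{-3/2}\|P_{\tau/2}z\|\le C\tau^{-3/2}(k\tau^{3/2})^{-16}\le C\tau\epsilon.$$
After division by $1+c$, the new error has $\|\cdot\|_1$-norm at most $C\tau^{1/2}\epsilon$. For large $j$ this is below $3^{-14}\epsilon=k_{j+1}^{-14}$. The duration is $\sigma+\delta+\tau\le3\tau$, and both $u$ and $V$ tend to zero in $C^2$ as $j\to\infty$. ∎

### 6.3 Proof of Theorem 1

Assume $\mathcal B(\rho_{\mathfrak f})>\mathcal B(\rho_\iota)$. Fix $n$ so large that Lemma 7 holds for all $j\ge n$, and that the probability density proportional to $e^{-U^{(n)}}$ still has Burg entropy above $\mathcal B(\rho_\iota)$.

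Truncating the series (22) gives smooth potentials that converge to $U^{(n)}$ in $\mathcal A$ and eventually satisfy the same strict inequality. Apply Proposition 5 to the normalized density of such a truncation, switch to $U^{(n)}$, and wait for unit time. If the truncation and the steering are accurate enough, Lemma 3(a) shows that the state is of level $n$.

Now apply Lemma 7 for $j=n,n+1,\dots$. The durations are summable, so the starting times $t_j$ increase to a finite $T$. The resulting protocol is mechanical, with potentials bounded in $C^2$. By the definition of the levels, $f_{t_j}\to\rho_{\mathfrak f}M$ in $L^1$. The paths of (2) are continuous, so $f_T=\rho_{\mathfrak f}M$. Holding $U_{\mathfrak f}$ afterwards gives every longer horizon. ∎

## 7 Applications

### 7.1 Existence of optimal protocols

Let $\mathcal C(K,T)$ be the set of mechanical protocols on $[0,T]\times\mathbb T$ with $|F|\le K$.

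**Corollary 8.** *Let $d=1$ and $\rho_\iota\ne\rho_{\mathfrak f}$. If $\mathcal B(\rho_{\mathfrak f})>\mathcal B(\rho_\iota)$, then for all large $K$ and $T$ each cost in (5) attains its minimum among the connecting protocols in $\mathcal C(K,T)$. Otherwise, for every $K$ and $T$,*
$$\inf_{F\in\mathcal C(K,T)}\|f_T-\rho_{\mathfrak f}M\|_{L^1}>0.$$

*Proof.* Take any sequence $F^j\in\mathcal C(K,T)$. Along a subsequence, $F^j\to F\in\mathcal C(K,T)$ weakly-$*$, and the tight path laws converge weakly. By (3), $\|f^j_t-Q_sf^j_{t-s}\|_{L^1}\le CKs^{1/2}$. The operator $Q_s$ maps tight families to relatively compact subsets of $L^1$. Hence $f^j_t$ converges in $L^1$ for each $t$.

We can therefore pass to the limit in (3), and the limit is the density generated by $F$. KL is lower semicontinuous along the subsequence, by convexity in the force and strong convergence of the densities. The integral in EP converges, because the fourth moments of $p_t$ are uniformly bounded. Both assertions now follow from Theorem 1. ∎

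### 7.2 Expansion and compression

For a smooth nonconstant $U$, the Burg entropy of the density proportional to $e^{-\beta U}$ strictly decreases with $\beta\ge0$ (Section 5.1). A mechanical protocol can therefore lower the strength of a trap exactly, and can never raise it exactly. The uniform state is reachable from every equilibrium, and no other equilibrium is reachable from it.

By Theorem 2, a mechanical protocol that returns an equilibrium exactly to itself leaves the state unchanged throughout. These statements hold for every friction, however large, although none of these obstructions exists in the overdamped model.

### 7.3 Landauer's erasure problem

Model a bit by the double well $H\cos2q$ and the erased state by the single well $H'\cos q$, with $H,H'>0$. Their Burg entropies are $-\ln I_0(H)$ and $-\ln I_0(H')$. Exact erasure by a mechanical protocol is thus possible if and only if $H'<H$. Exact restoration of the double well is then impossible.

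Theorem 1 also holds in the box $[0,\pi]$ with elastic walls, provided the even periodic extensions of the end densities are smooth. This system is the quotient of the ring, with even potentials, by $(q,p)\mapsto(-q,-p)$, so necessity carries over. For sufficiency, choose the path in Section 5.1 and the functions $Y,\theta,\beta$ in Section 5.3 to be even. The state then remains symmetric, and the function $u$ in Lemma 7 is even. Real symmetric functions have real spectra, so all signals are sums of cosines.

## 8 Conclusions and outlook

On a ring, a single function of state decides whether bounded mechanical forces can join two smooth equilibria exactly. The obstruction is detected at large momentum, where the force term in the balance (10) becomes negligible and only a nonnegative dissipation remains. Any strict gain in Burg entropy is enough to pay for the corrugations that drive the echo cascade.

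Several questions remain open. In dimension two and higher we proved only the non-strict necessary condition. The results do not cover soft confining traps on $\mathbb R^d$. We have not determined whether unbounded forces of finite Kullback–Leibler cost can lower the Burg entropy. Finally, the construction gives no useful estimate of the shortest connecting time, and the gap in Corollary 8 may be very small.

## Appendix A: Proof of Lemma 3

On bounded time intervals, (6) gives
$$\int_0^t\eta_s^2\,ds\ge c\,(t\eta^2+t\eta_t^2+t^3\xi^2).\tag{26}$$
Write $|u|_X=\int|\zeta|\,|\hat u|(d\zeta)$ and $\mathsf K_s=E_sU'\partial_p$. Testing on exponentials and using (26), we obtain
$$\|\partial_pE_s\|+\|\mathsf K_s\|\le Cs^{-1/2},\qquad|E_su|_X\le C\min\big(|u|_X,\ s^{-3/2}\|u\|\big),$$
$$|\mathsf K_su|_X\le Cs^{-1/2}\min\big(|u|_X,\ s^{-3/2}\|u\|\big).$$
The Duhamel series is
$$P_t=E_t+\sum_{n\ge1}\mathsf D_n,\qquad\mathsf D_n=\int_{0<s_1<\dots<s_n<t}\mathsf K_{t-s_n}\cdots\mathsf K_{s_2-s_1}E_{s_1}\,ds.\tag{27}$$
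In both $\|\cdot\|$ and $|\cdot|_X$, its $n$th term is bounded by $C^{n+1}t^{n/2}/\sqrt{n!}$. Grouping each $\partial_p$ with the factor $E$ on its right gives the bound on $\partial_pP_t$.

One of the $n+1$ time gaps in (27) is at least $t/(n+1)$. Passing from $\|\cdot\|$ to $|\cdot|_X$ in that gap costs an extra factor $C((n+1)/t)^{3/2}$, and the series still converges. This proves (a).

Neither $E_s$ nor $\partial_p$ changes $\xi$, so the same series proves (b).

In (c), multiplication by $U'$ has weighted norm at most $\|U_a'\|_J+\|U_b'\|$, so (b) applies. We may assume $kt^{3/2}\ge1$. Put $z_i=P_{it/J}z$ and split its spectrum at $|\xi|=k/4$. On the low part the weight is at least $(k/4)^J$. On the high part use (a). This gives
$$\|z_{i+1}\|\le C_Jk^{-J}\|z\|_{\Gamma,J}+C_J(kt^{3/2})^{-1}\|z_i\|.$$
Iterating $J$ times proves (c). ∎

## Appendix B: Proof of Lemma 4

We use Doob's theorem [20, Theorem 4.2.1]: if a stochastically continuous Markov semigroup has an invariant probability measure $\mu$, and its transition probabilities at some time are mutually equivalent, then $\mu$ is unique and $P_t(x,\cdot)\to\mu$ setwise for every $x$. Here the transition probabilities are equivalent to Lebesgue measure, by Girsanov's theorem. The second moments of the momentum stay bounded in time, so $P_tu(x)\to\mu(u)$ for every Lipschitz function $u$.

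Let $X$ be the Banach space, modulo constants, of functions $\int_{\zeta\ne0}(e_\zeta-1)\,\hat u(d\zeta)$ with $|u|_X<\infty$. Its elements are Lipschitz. By Appendix A, the series (27) converges in operator norm on $X$ for each $t$. It represents the Markov semigroup there, because it does so on each exponential.

We have $\|E_t\|_{X\to X}\le Ce^{-ct}$. For $\xi=0$ this follows from $\eta_t=e^{-\gamma t}\eta$. For $\xi\ne0$ it follows by applying (26) on successive unit intervals. Fix $t$ with $\|E_t\|_{X\to X}<1$.

Each $\mathsf D_n$ is compact on $X$. Indeed, with an arbitrarily small change in operator norm, we may replace $U'$ by a zero-mean trigonometric polynomial and insert a smooth cutoff supported inside the time simplex. Then $\mathsf D_ne_\zeta$ is a finite sum, over nonzero wave numbers $\kappa_1,\dots,\kappa_n$, of time integrals of exponentials with frequency
$$\zeta'=\Big(\xi+\sum_i\kappa_i,\ \ \eta_t-\sum_i\kappa_ib_{t-s_i}\Big).$$
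Their coefficients, together with their time derivatives, are $O(|\zeta|e^{-c|\zeta|^2})$. The second component of $\zeta'$ has nonzero derivative in $s_1$, so we can use it as an integration variable. It follows that the spectra of $\mathsf D_nu$, for $|u|_X\le1$, have densities that are bounded in $C^1$ and have uniform Gaussian tails. The Arzelà–Ascoli theorem gives compactness.

Thus $P_t-E_t$ is compact, and any spectral value $z$ of $P_t$ with $|z|\ge1$ is an eigenvalue. A corresponding eigenfunction would satisfy
$$z^m\big(u(x)-u(x')\big)=P_{mt}u(x)-P_{mt}u(x')\longrightarrow0,$$
and would be constant. The spectral radius of $P_t$ on $X$ is therefore less than one. Since $P_1$ maps $\mathcal A$ boundedly into $X$, the lemma follows. ∎
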